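\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\strat}{\mathcal{X}}
\newcommand{\polys}{\mathcal{P}}
\newcommand{\eq}{x^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stability and strictness under regularized learning]{Stability and strictness under regularized learning:\\ two players versus three}
\author{Claude}
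\date{Autonomous unpublished manuscript}

\begin{abstract}
Mertikopoulos and Sandholm showed that, under regularized reinforcement learning, Lyapunov stable states are Nash equilibria and strict equilibria are asymptotically stable. We sharpen this theorem without any genericity assumption on payoffs. In every two-player game, and in every polymatrix game on a bipartite graph, Lyapunov stable states are limits of quasi-strict equilibria, whatever the players' penalty functions. For a class of penalties that includes exponential and projected learning, we deduce that a state of such a game is asymptotically stable if and only if it is a strict equilibrium. Both conclusions fail on every graph with an odd cycle. With three players, no computable criterion can replace strictness: it is undecidable whether a pure, Lyapunov stable equilibrium is asymptotically stable under exponential learning.
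\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A basic task of the theory of learning in games is to tell, from the payoffs alone, which outcomes persist when players adapt to their experience; see Fudenberg and Levine \cite{FL} and Hofbauer and Sigmund \cite{HS}. We consider this task for the dynamics of Mertikopoulos and Sandholm \cite{MS}, now usually called ``follow the regularized leader''. Each player scores his actions by their cumulative payoffs and maximizes his expected score net of a convex penalty. The entropy yields exponential learning, whose orbits are the interior orbits of the replicator dynamics, and a quadratic penalty yields projected learning.

The central stability result for these dynamics is \cite[Theorem 5.2]{MS}. It states that stationary states, limits of orbits and Lyapunov stable states are Nash equilibria, and that strict equilibria are asymptotically stable. The last implication is often quoted as an equivalence, but the known converses come with a proviso. Ritzberger and Weibull \cite{RW} and Coucheney, Gaujal and Mertikopoulos \cite{CGM} use a flow that leaves each face of the strategy space invariant, so they also require attraction when some actions are permanently unavailable. For the stability notion of \cite{MS}, Flokas et al.\ \cite{FVLMP} obtain the converse under the standing assumption that equilibria are quasi-strict. Stochastic and setwise counterparts were developed by Giannou et al.\ \cite{GVM} and Boone and Mertikopoulos \cite{BM}, and the recent continuous-time equivalence of Abbadi, Laraki and Mertikopoulos \cite[Corollary 1]{ALM} assumes that the game has no ties. Ties, however, are built into voting games and into the normal forms of extensive games, where Cressman and Schlag \cite{CS} showed that it matters whether boundary orbits are counted.

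Our main result removes the genericity assumption for two players. First, for arbitrary penalties, every Lyapunov stable state is a limit of \emph{quasi-strict} equilibria. Second, if choice probabilities decay at least exponentially in the score gap, as they do under exponential and projected learning, then asymptotic stability is \emph{equivalent} to strictness. For other decomposable penalties we obtain this equivalence only at isolated equilibria. The proofs apply to all polymatrix games on bipartite graphs, and an example on odd cycles shows that no other graph can be allowed.

It is then natural to seek a weaker condition that characterizes asymptotic stability in general games. Our second result shows that there is no computable one. Under exponential learning, asymptotic stability of a pure equilibrium of a three-player polymatrix game is undecidable, even if the equilibrium is known to be Lyapunov stable.

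The closest precedents of this last result concern global questions. Andrade, Frongillo and Piliouras \cite{AFP} proved that reachability is undecidable for the replicator dynamics, and Hirota \cite{Hir} showed that the basin of a strict equilibrium of a two-player game may have noncomputable measure. Our question is local, and for two players it is settled by comparing finitely many payoffs. Outside game theory, undecidability of stability is known for piecewise affine maps (Blondel et al.\ \cite{BBKPT}), the Skorokhod problem (Gamarnik and Katz \cite{GK}) and polynomial vector fields (Korda \cite{Kor}; Shevchenko et al.\ \cite{SLL}).

Our analysis uses the Fenchel coupling of \cite{MS} and the conservation of volume found by Eshel and Akin \cite{EA} and extended in \cite{FVLMP}. We combine these with a fixed point argument for order-reversing maps, of the kind used for stable matchings (Fleiner \cite{Fle}). The outcome is a local, dynamic counterpart of the theorem of Norde \cite{Nor} that bimatrix games have quasi-strict equilibria. The undecidability proof starts, as in \cite{BBKPT}, from the mortality problem for counter machines. It uses cycles of geometrically growing length, as in Shapley \cite{Sha}; a growing scale also serves to absorb bounded errors in \cite{Hir}.

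\subsection*{Paper Outline.}
Sections \ref{sec:prelims} and \ref{sec:dynamics} introduce the games and the dynamics. Section \ref{sec:two} treats two-player and bipartite games, and Section \ref{sec:three} treats odd cycles and undecidability. Three technical lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Games in normal form.}
Each of finitely many players $k$ has a finite action set $\act_k$ and a set of mixed strategies $\strat_k=\Delta(\act_k)$, and we write $\strat=\prod_k\strat_k$. The payoff of $\alpha\in\act_k$ against $x\in\strat$ is $v_{k\alpha}(x)$; it does not depend on $x_k$. We regard the sets $\act_k$ as disjoint, so that $\supp(x)$ is a subset of their union. For any such subset $P$, we put $P_k=P\cap\act_k$. A Nash equilibrium is \emph{quasi-strict} if its support contains all pure best replies to it, and \emph{strict} if it is also pure.

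A \emph{polymatrix game} on an undirected graph has one player per vertex, and each $v_k$ is a sum of linear functions of the strategies of the individual neighbors of $k$. In particular, $v$ is affine. Every two-player game is a polymatrix game on a single edge.

\subsection{Penalties and their tails.}
As in \cite{MS}, a \emph{penalty function} $h$ on a simplex is continuous, strongly convex, and smooth on the relative interior of each face. Its \emph{choice map} $Q(y)$ is the maximizer of $\langle y,x\rangle-h(x)$, and $h^*(y)$ is the maximum value. The map $Q$ is Lipschitz and equals $\nabla h^*$. The \emph{Fenchel coupling} satisfies
\begin{equation}
\label{eq:Fenchel}
F(p,y)=h(p)+h^*(y)-\langle y,p\rangle\geq\tfrac K2\norm{Q(y)-p}^2
\end{equation}
for some $K>0$, and it tends to $0$ when $Q(y)\to p$ \cite[Propositions C.1 and C.3]{MS}. We write $Q^P$ and $h_P^*$ for the corresponding maps when $x$ must be supported in $P$.

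\begin{definition}
Let $\phi(r)=\sup\{Q_\alpha(y):y_\alpha\leq\max y-r\}$, the supremum being over $y$ and $\alpha$. We say that $h$ has an \emph{integrable tail} if $\int_0^\infty\phi<\infty$, and an \emph{exponential tail} if $\phi(r)\leq Ce^{-cr}$ for some $C,c>0$.
\end{definition}

The following estimates are proved in Appendix \ref{app:choice}.

\begin{lemma}
\label{lem:choice}
Let $h$ be a penalty function and let $P$ be a nonempty set of actions.
\begin{enumerate}[\upshape i.]
\item $\sum_\alpha Q_\alpha(y)(\max y-y_\alpha)\leq\max h-\min h$.
\item $\norm{Q(y)-Q^P(y)}\to0$, uniformly in $y$, as $\sum_{\alpha\notin P}Q_\alpha(y)\to0$.
\item If $h$ has an exponential tail, there are $C,c>0$ such that $\norm{Q(y)-Q^P(y)}\leq Ce^{-cr}$ whenever $r>0$ and $y_\alpha\leq\max y-r$ for all $\alpha\notin P$.
\item Every decomposable penalty $h(x)=\sum_\alpha\theta(x_\alpha)$, with $\theta$ continuous and convex on $[0,1]$ and smooth on $(0,1]$, has an integrable tail. The tail is exponential if $\theta(x)=x\log x$ or if $\theta'(0^+)$ is finite.
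\end{enumerate}
\end{lemma}

\section{The learning dynamics}
\label{sec:dynamics}

\subsection{Definition and notions of stability.}
Given one penalty function per player, the dynamics are
\begin{equation}
\label{eq:RL}
\tag{RL}
\dot y_k=v_k(x),\qquad x_k=Q_k(y_k).
\end{equation}
Each initial score $y(0)$ determines a unique global solution, and we call $x(t)$ an \emph{orbit}. \emph{Exponential learning} is the case $x_{k\alpha}\propto\exp(y_{k\alpha})$. \emph{Projected learning} is the case in which $Q_k$ is the Euclidean projection onto $\strat_k$.

We use the stability notions of \cite[Definition 5.1]{MS}. A state $\eq$ is \emph{Lyapunov stable} if each neighborhood $U$ of $\eq$ contains all orbits that start in some neighborhood $V$ of $\eq$. It is \emph{attracting} if all orbits that start near $\eq$ converge to it, and \emph{asymptotically stable} if it has both properties.

\subsection{Basic results.}
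Adding a constant to all scores of a player does not change his strategy. Hence \eqref{eq:RL} induces a flow $\Phi_t$ on the space $\prod_k(\R^{\act_k}/\R\mathbf 1)$ of \emph{relative scores}. We first recall the volume principle of \cite{EA,FVLMP}.

\begin{lemma}
\label{lem:volume}
The flow $\Phi_t$ preserves Lebesgue measure.
\end{lemma}

\begin{proof}
The vector field is bounded and Lipschitz, and its $k$-th block does not depend on the $k$-th block of variables. Its mollifications therefore have zero divergence. Their flows preserve measure and converge uniformly to $\Phi_t$ for each $t$.
\end{proof}

If each $P_k$ is nonempty, the \emph{$P$-restricted dynamics} are those of the game with action sets $P_k$ and choice maps $Q_k^{P_k}$.

\begin{lemma}
\label{lem:restrict}
If $\eq$ is Lyapunov stable and $P\supseteq\supp(\eq)$, then $\eq$ is Lyapunov stable under the $P$-restricted dynamics.
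\end{lemma}

\begin{proof}
Take $U$ closed and $V$ open in the definition of stability, and consider a restricted orbit that starts in $V$. Extend its initial score by assigning $-M$ to the actions outside $P$. Payoffs are bounded, so Lemma \ref{lem:choice}(i)--(ii) shows that $Q-Q^P\to0$ along the resulting solution as $M\to\infty$, uniformly on bounded time intervals. By Gr\"onwall's inequality, these orbits converge to the restricted one on bounded intervals. They start in $V$ for large $M$, so the restricted orbit stays in $U$.
\end{proof}

Near a state $q$ with support $S$, we use the following coordinates. Fix a reference action in each $S_k$ and measure the scores of player $k$ relative to it. Let $z$ collect the remaining scores in $S$ and let $w$ collect those outside $S$. Over the relative interior of the face spanned by $S$, the map $Q^S$ is a diffeomorphism, inverse to the gradient of the restricted penalties. We translate $z$ so that $Q^S(0)=q$. By Lemma \ref{lem:choice},
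\begin{equation}
\label{eq:coordinates}
\big(z\to0,\ \max w\to-\infty\big)\implies x\to q\implies z\to0.
\end{equation}

\section{Stability and strictness with two players}
\label{sec:two}

We can now state our main result.

\begin{theorem}
\label{thm:main}
Consider any two-player game or, more generally, any polymatrix game on a bipartite graph, and let $\eq\in\strat$.
\begin{enumerate}[\upshape I.]
\item If $\eq$ is Lyapunov stable under \eqref{eq:RL}, then it lies in the closure of the set of quasi-strict equilibria.
\item If the penalties have exponential tails, then $\eq$ is asymptotically stable if and only if it is a strict equilibrium.
\item If the penalties have integrable tails, the same equivalence holds whenever $\eq$ is an isolated Nash equilibrium.
\end{enumerate}
\end{theorem}

To pass from Part I to Part II, we need a partial converse to the fact that limits of orbits are equilibria. For the replicator dynamics it follows from the stable manifold theorem; see Biggar and Papadimitriou \cite[Lemma A.2]{BP}. Since $Q$ need not be smooth, we use the Lyapunov--Perron method directly.

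\begin{proposition}
\label{prop:limit}
Let $q$ be a quasi-strict equilibrium of any finite game, and suppose that the penalties have exponential tails. Then there are orbits that start arbitrarily close to $q$ and converge to $q$.
\end{proposition}

\begin{proof}
In the coordinates $(z,w)$ at $q$, write $\dot z=f(z)+e(z,w)$, where $f$ is the vector field of the $\supp(q)$-restricted dynamics. Then $f$ is smooth near $0$ and $f(0)=0$. By quasi-strictness and Lemma \ref{lem:choice}(iii), there are $\delta,C,c>0$ such that
\[
\dot w_\alpha\leq-\delta\ \text{ for all }\alpha,\qquad \norm{e(z,w)}\leq Ce^{c\max w}
\]
whenever $\norm z\leq r$ and $\max w\leq-M$, provided that $r$ is small and $M$ is large.

Let $L=Df(0)$ and choose $\gamma\in(0,c\delta)$ so that no eigenvalue of $L$ has real part $-\gamma$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $-\gamma$. The operator
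\[
(\mathcal K\varphi)(t)=\int_0^te^{(t-s)L}\Pi_-\varphi(s)\,ds-\int_t^\infty e^{(t-s)L}\Pi_+\varphi(s)\,ds
\]
is bounded, say by $\kappa>0$, for the norm $\norm\varphi_\gamma=\sup_{t\geq0}e^{\gamma t}\norm{\varphi(t)}$. Moreover, $z=\mathcal K\varphi$ solves $\dot z=Lz+\varphi$. Take $r$ so small that $\norm{f(z)-Lz}\leq\norm z/(2\kappa)$ for $\norm z\leq r$, and then $M$ so large that $\kappa Ce^{-cM}\leq r/2$.

Given a continuous path $z$ with $\norm z_\gamma\leq r$, let $w_z$ solve the equation for $w$ with $w_z(0)=-M\mathbf1$. Then $\max w_z(t)\leq-M-\delta t$, so
\[
z\longmapsto\mathcal K\big[f(z)-Lz+e(z,w_z)\big]
\]
maps this closed convex set of paths into itself. In the topology of locally uniform convergence, the map is continuous by dominated convergence, and its image is relatively compact because it is bounded and equi-Lipschitz. The Schauder--Tychonoff theorem gives a fixed point, which yields a solution of \eqref{eq:RL}. By \eqref{eq:coordinates}, its orbit converges to $q$, and it starts as close to $q$ as we wish.
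\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\hfill

\smallskip\noindent\textsc{Part I.}
By \cite[Theorem 5.2]{MS}, $\eq$ is a Nash equilibrium; let $S$ be its support. Superscripts $i\neq j$ in $\{1,2\}$ refer to the two sides of the graph. For a strategy profile $p$ of side $i$, let $\br(p)$ be the set of all pure best replies of the players on side $j$.

\emph{Step 1: choosing a support.} For a set $P^i\supseteq S^i$ of actions of side $i$, define
\[
\mathcal C(P^i)=\{p:\supp(p)\subseteq P^i,\ S^j\subseteq\br(p)\},
\qquad
f(P^i)=\bigcap_{p\in\mathcal C(P^i)}\br(p).
\]
The set $\mathcal C(P^i)$ is convex and contains $x^{*i}$, and $f(P^i)\supseteq S^j$. Since $f$ reverses inclusions, $f\circ f$ is an increasing map of a finite lattice and has a fixed point. We thus obtain $P=P^1\cup P^2$ with $P^2=f(P^1)$ and $P^1=f(P^2)$.

The best replies to an average of elements of $\mathcal C(P^i)$ are exactly their common best replies. Hence there is $p^i\in\mathcal C(P^i)$ with $\br(p^i)=P^j$. Put $p=(p^1,p^2)$.

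\emph{Step 2: bounding the scores.} For a profile $\xi$ of side $i$ supported in $P^i$, let
\begin{align*}
g(\xi)&=\sum\nolimits_k\Big[\max_{\alpha\in P_k}v_{k\alpha}(\xi)-\min_{\alpha\in S_k}v_{k\alpha}(\xi)\Big],\\
G(\xi)&=\sum\nolimits_k\Big[\max_{\alpha\in P_k}v_{k\alpha}(\xi)-\min_{\alpha\in P_k}v_{k\alpha}(\xi)\Big],
\end{align*}
with sums over side $j$. If $g(\xi)=0$, then $(1-\eps)p^i+\eps\xi\in\mathcal C(P^i)$ for small $\eps>0$. All actions in $P^j$ are best replies to this profile and to $p^i$, so $G(\xi)=0$. Now subdivide the domain into polytopes on which the nonnegative functions $g$ and $G$ are both affine. Comparing their values at the vertices gives $G\leq\kappa g$ for some $\kappa$.

By Lemma \ref{lem:restrict}, along the $P$-restricted orbits that start in some neighborhood $V$ of $\eq$, the probabilities of the actions in $S$ have a common positive lower bound. By Lemma \ref{lem:choice}(i), $\max_{P_k}y_k-\min_{S_k}y_k$ is then uniformly bounded. Since $v$ is affine,
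\[
y_k(t)=y_k(0)+t\,v_k(\bar x(t)),\qquad\text{where }\bar x(t)=t^{-1}\textstyle\int_0^tx(s)\,ds.
\]
Thus $t\,g(\bar x^i(t))$, and with it $t\,G(\bar x^i(t))$, is at most $C(1+\norm{y(0)})$. So all relative scores in $P$ remain bounded, uniformly over bounded sets of such initial conditions.

\emph{Step 3: averaging.} Choose a nonempty bounded open set $W_0$ of restricted relative scores that $Q^P$ maps to points of $V$ with support exactly $P$. For the restricted flow, the open set $W=\bigcup_{t\geq0}\Phi_t(W_0)$ is bounded by Step 2. By Lemma \ref{lem:volume}, $\Phi_t(W)$ is a subset of $W$ of full measure, so $\int_W\Phi_t(y)\,dy=\int_Wy\,dy$ for $t\geq0$. Differentiating at $t=0$ shows that the vector field has mean zero on $W$. Since $v$ is affine, the profile
\[
\hat x=\operatorname{vol}(W)^{-1}\int_WQ^P(y)\,dy
\]
makes each player $k$ indifferent among the actions in $P_k$. Its support is $P$ because $W\supseteq W_0$.

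Finally, let $q_\eps=(1-\eps-\eps^2)\eq+\eps p+\eps^2\hat x$, which has support $P$ for small $\eps>0$. The actions in $P_k$ earn equal payoffs against each of $\eq$, $p$ and $\hat x$. All other actions earn weakly less against $\eq$ and strictly less against $p$. Hence $q_\eps$ is a quasi-strict equilibrium for small $\eps>0$, and $q_\eps\to\eq$.

\smallskip\noindent\textsc{Parts II and III.}
Strict equilibria are asymptotically stable by \cite[Theorem 5.2]{MS}. Conversely, let $\eq$ be asymptotically stable. By Part I, there are quasi-strict equilibria $q$ arbitrarily close to $\eq$. A sufficiently close one must equal $\eq$: by Proposition \ref{prop:limit} in Part II, and by isolation in Part III. So $\eq$ is quasi-strict, and it remains to show that it is pure. For this we only need integrable tails.

Suppose that $\eq$ is not pure, and use the coordinates $(z,w)$ at $\eq$. For small $r$ and large $M$, every orbit with $\norm{z(0)}\leq r$ and $\max w(0)\leq-M$ stays near $\eq$ and converges to it. Along such an orbit, $z(t)\to0$ and $\max w(t)\leq-M-\delta t$ for a fixed $\delta>0$. The total probability $\mu(t)$ of the actions outside $S$ therefore satisfies $\int_0^\infty\mu\leq\eps(M)$, where $\eps(M)\to0$ as $M\to\infty$.

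Move this probability to the reference actions and call the resulting profile $\eq+\zeta$. Then
\[
\dot z=L\zeta+O(\mu),\qquad \dot w=\omega+L'\zeta+O(\mu),
\]
for a constant vector $\omega$ and linear maps $L,L'$. The vectors $\zeta$ and $z$ range over spaces of the same positive dimension.

If $L$ is singular, take a nonzero linear form $\ell$ with $\ell L=0$. Then $\ell z(t)$ changes by $O(\eps(M))$. Fixing $z(0)$ with $\ell z(0)\neq0$ and taking $M$ large contradicts $z(t)\to0$.

If $L$ is invertible, then $w(t)-t\omega-L'L^{-1}z(t)$ changes by $O(\eps(M))$. By Egorov's theorem, $z(t)\to0$ uniformly on some bounded set of initial conditions of positive measure. On this set $w(t)-t\omega$ is uniformly bounded, so the volume of its image under $\Phi_t$ tends to $0$. This contradicts Lemma \ref{lem:volume}.
\end{proof}

\begin{remark}
The closure in Part I is needed. Suppose that two players with actions $\{0,1\}$ both receive $-1$ at $(1,1)$ and $0$ elsewhere. Then $(0,0)$ is Lyapunov stable, since the probabilities of action $1$ never increase, but it is not quasi-strict.
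\end{remark}

\begin{remark}
Part II covers the Tsallis penalties of \cite{MS} with exponent $q\geq1$, and different players may use different penalties. For heavier tails, such as those with $q<1$, we do not know whether a nonisolated equilibrium can be asymptotically stable.
\end{remark}

\section{Stability with three players}
\label{sec:three}

\subsection{Odd cycles.}
Three-player games need not have quasi-strict equilibria (see van Damme \cite{vD}). A cyclic game of this kind shows that Theorem \ref{thm:main} holds for bipartite graphs only.

\begin{proposition}
\label{prop:odd}
Every graph that is not bipartite carries a polymatrix game whose unique Nash equilibrium is pure, is not quasi-strict, and is asymptotically stable for all penalty functions.
\end{proposition}

\begin{proof}
Index an odd cycle by $\Z_n$ and give all other players a single action. Player $i$ on the cycle has actions $0$ and $1$, with payoffs $0$ and $x_{i-1}-2x_{i+1}$, where $x_i$ is the probability of action $1$. The state $\eq=0$ is an equilibrium at which all actions are best replies, and
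\begin{equation}
\label{eq:odd}
\sum\nolimits_i\langle v_i(x),x_i-\eq_i\rangle=-\sum\nolimits_ix_ix_{i+1}.
\end{equation}
At any equilibrium the left side is nonnegative, so $x_ix_{i+1}=0$ for all $i$. If $x_i>0$, then action $0$ must be optimal for player $i+1$, which forces $x_{i+2}>0$. As $n$ is odd, all $x_i$ are then positive, a contradiction. So $\eq$ is the only equilibrium.

The left side of \eqref{eq:odd} is the time derivative of $\sum_iF_i(\eq_i,y_i)$. Hence $\eq$ is Lyapunov stable and each $x_ix_{i+1}$ is integrable in time. Since $Q$ is Lipschitz, $|\frac d{dt}x_i^2|\leq Cx_i(x_{i-1}+x_{i+1})$ almost everywhere. Every orbit therefore converges, and its limit is $\eq$ by \cite[Theorem 5.2]{MS}.
\end{proof}

Under projected learning every point of $\strat$ is an admissible initial state, so this failure is not caused by the exclusion of boundary states.

\subsection{Undecidability.}
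A \emph{counter machine} has finitely many states and finitely many counters with values in $\{0,1,\dots\}$. Depending on its state and on which counters are zero, it either halts, or moves to a prescribed state and changes each counter by a prescribed amount in $\{-1,0,1\}$, keeping it nonnegative. It is \emph{mortal} if it halts from every configuration. No algorithm decides whether a given counter machine is mortal (Blondel et al.\ \cite{BBKPT}, after Hooper \cite{Hoo}).

\begin{theorem}
\label{thm:undecidable}
From a counter machine one can compute a three-player polymatrix game with rational payoffs and a pure equilibrium $\eq$ such that, under exponential learning:
\begin{enumerate}[\upshape I.]
\item $\eq$ is Lyapunov stable.
\item If the machine is mortal, every orbit converges to $\eq$.
\item If the machine is not mortal, $\eq$ is not attracting.
\end{enumerate}
In particular, asymptotic stability of pure equilibria of three-player games is undecidable.
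\end{theorem}

The idea is to build a game in which the Fenchel coupling to $\eq$ never increases. It can avoid tending to zero only if probability is passed forever around a fixed cycle of actions, and the time spent at each stage then follows a recurrence that simulates the machine.

For a polynomial $p(\lambda)=\sum_sp_s\lambda^s$ and a sequence $\sigma$, write $(p*\sigma)_\nu=\sum_sp_s\sigma_{\nu-s}$. The required recurrence is constructed in Appendix \ref{app:machine}.

\begin{lemma}
\label{lem:machine}
From a counter machine one can compute positive multiples $d,T$ of $3$, a nonempty $T$-periodic set $I\subseteq\Z$, and a $T$-periodic sequence $(\polys_\nu)$ of nonempty finite sets of rational polynomials
\[
p(\lambda)=1+p_3\lambda^3+p_6\lambda^6+\dots+\lambda^d,\qquad \sum\nolimits_{0<s<d}|p_s|\leq\tfrac12,
\]
such that $R_\nu(\sigma)=\min_{p\in\polys_\nu}(p*\sigma)_\nu$ has the following properties.
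\begin{enumerate}[\upshape i.]
\item If some sequence satisfies $R_\nu(\sigma)=O(1)$ as $\nu\to\infty$ and $\sigma_\nu\to+\infty$ along $I$, then the machine is not mortal.
\item If the machine is not mortal, there are $c>0$, $\vartheta\in(1,2]$ and a two-sided sequence $\sigma^*$ with $R_\nu(\sigma^*)=0$ for all $\nu$, such that the following holds for each $C$ and all large enough $\Lambda$. If $\sigma_\nu=\Lambda\sigma_\nu^*$ for $-d\leq\nu<0$ and $|R_\nu(\sigma)|\leq C$ for $\nu\geq0$, then $\sigma_\nu\geq c\Lambda\vartheta^\nu$ for all nonnegative $\nu\in I$.
\end{enumerate}
\end{lemma}

\subsection{The relay game.}
Let $n>2d+2$ be a multiple of $T$ and put $m=n-2-d$, so that $m>d$ and $m\equiv1\pmod3$. Adapting the classical multiplier device of Poincar\'e and P\'olya for making coefficients positive, we set
\[
b(\lambda)=-1+8\sum_{0<s<m,\ s\not\equiv2\ (\mathrm{mod}\ 3)}\lambda^s+\lambda^m.
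\]
For $p\in\polys_\nu$, the product $a=pb$ has degree $n-2$ and satisfies
\begin{equation}
\label{eq:signs}
a_0=-1,\quad a_{n-2}=1,\quad a_s=0\text{ if }s\equiv2\ (\mathrm{mod}\ 3),\quad a_s\geq3\text{ otherwise}.
\end{equation}
Indeed, in the last case the middle term of $b$ contributes $8$ times a sum of coefficients of $p$ that includes $p_0$ or $p_d$. This is at least $4$, and the other two terms together contribute at least $-1$.

The players are indexed by $k\in\Z_3$. Each has a \emph{default} action with payoff $0$, and $\eq$ is the profile of default actions. The other actions are called \emph{runners}, \emph{sensors} and \emph{guards}. The runners are grouped into \emph{layers} indexed by $\Z_n$, and layer $i$ belongs to player $i\bmod3$. Let $\xi_i$ be the total probability of layer $i$. For player $k$, let $e_k$, $g_k$ and $\mu_k$ be the total probabilities of his sensors, his guard, and all his nondefault actions. With $k\equiv i+1\pmod 3$, the actions of player $k$ and their payoffs are:
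\begin{equation}
\label{eq:game}
\begin{aligned}
&\text{a runner in layer $i+1$ for each $p\in\polys_i$:}&&-(pb*\xi)_i-2\textstyle\sum_{\ell\neq k}(e_\ell+g_\ell),\\
&\text{sensor $i$, if $i\in I$:}&&-(b*\xi)_i-e_{k-1}-g_{k+1},\\
&\text{one guard:}&&-\mu_{k+1}.
\end{aligned}
\end{equation}
Neither $b$ nor $pb$ has terms of degree $2$ modulo $3$. So each payoff is linear in the strategies of the other two players, and this is a polymatrix game. All payoffs vanish against $\eq$, so $\eq$ is an equilibrium.

Let $w_\alpha$ be the score of a nondefault action relative to its owner's default action. Exponential learning then takes the form $\dot w_\alpha=\sum_\beta M_{\alpha\beta}x_\beta$, where $M$ is read off from \eqref{eq:game}. Call a pair of nondefault actions of different players \emph{costly} unless they are runners in consecutive layers. By \eqref{eq:signs} and \eqref{eq:game}, $M_{\alpha\beta}+M_{\beta\alpha}$ is at most $-1$ for costly pairs and is zero for all others. Hence, if $D$ is the sum of $x_\alpha x_\beta$ over costly pairs, the function $F=-\sum_k\log(1-\mu_k)$ satisfies
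\begin{equation}
\label{eq:energy}
D\leq-\dot F=-\sum\nolimits_{\alpha,\beta}M_{\alpha\beta}x_\alpha x_\beta\leq CD.
\end{equation}

We next describe the orbits along which $F$ hardly decreases. Fix $H>0$, put $\rho=H/10$, and let $E_i$ be the sum of $e^{w_\alpha}$ over layer $i$. An orbit is \emph{$\eta$-quiet} on an interval if $H/2\leq F\leq2H$, $D\leq\eta$ and $\int D\leq\eta$ there. A \emph{relay to layer $\nu$} is a time at which $\rho\leq E_{\nu-1}\leq2E_\nu$ and $E_\nu\geq\rho$.

\begin{lemma}
\label{lem:relay}
There are $\eta,C>0$, depending only on the game and $H$, with the following property. Suppose that an orbit is $\eta$-quiet on $[t_{\nu_0},t_*)$ and that $t_{\nu_0}$ is a relay to layer $\nu_0$. Then this interval splits into bounded \emph{phases} $J_\nu=[t_\nu,t_{\nu+1})$, $\nu\geq\nu_0$, where $t_\nu$ is a relay to layer $\nu$. If $t_*<\infty$, the last phase is cut off at $t_*$; all other phases are called \emph{complete}. Let $-r_\nu$ be the highest score at time $t_\nu$ of a runner outside layers $\nu-1$ and $\nu$. Then:
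\begin{enumerate}[\upshape a.]
\item $\xi_\nu\geq1/C$ on $J_\nu$, and $\int_{J_\nu}\mu_\ell\leq C$ for $\ell\not\equiv\nu\pmod3$.
\item On $J_\nu$, the product $\xi_{\nu-1}\xi_{\nu+1}$ and all $\xi_i$ with $i\neq\nu-1,\nu,\nu+1$ are at most $Ce^{-r_\nu}$.
\item $r_\nu\geq2^{\nu-\nu_0}r_{\nu_0}/C$, $|J_\nu|\leq C'r_\nu$ and $|J_{\nu+1}|\leq C'|J_\nu|$. If $J_\nu$ is complete, then $|J_\nu|\geq r_\nu/C$ and, for $\nu>\nu_0$, $|J_\nu|\geq|J_{\nu-1}|/C$.
\item $\int_{J_\nu}\xi_i\leq C'$ for every layer $i\neq\nu$.
\end{enumerate}
Here $C'$ depends also on an upper bound for $\norm{w(t_{\nu_0})}_\infty/r_{\nu_0}$.
\end{lemma}

The proof is given in Appendix \ref{app:relay}. To connect phases with the recurrence, let $X_i$ be a primitive of $\xi_i$, and define $Z_\nu=X_\nu(t_{\nu+1})$ for complete phases and $\sigma=b*Z$. By (d), whenever these terms are defined,
\begin{equation}
\label{eq:memory}
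X_{\nu-s}(t)=Z_{\nu-s}+O(1)\qquad\text{for }t\in J_\nu\text{ and }0<s<n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:undecidable}]
Part I follows from \eqref{eq:energy}. Below, an action is called \emph{integrable} if its probability is integrable over $[0,\infty)$.

\smallskip\noindent\textsc{Part II.}
Suppose that some orbit does not converge to $\eq$, so that $F$ decreases to a limit $H>0$. We show that the machine is not mortal; constants may depend on the orbit. Since $F$ is bounded, $e^{w_\alpha}/C\leq x_\alpha\leq e^{w_\alpha}$. Since $D$ is integrable and Lipschitz in time, the orbit is eventually $\eta$-quiet for every $\eta>0$.

\emph{Step 1: relays occur at arbitrarily late times.} We claim that $\liminf\mu_k=0$ for each $k$. Suppose instead that $\mu_k\geq c>0$ eventually. The sensors and guards of the other players form costly pairs with all nondefault actions of player $k$, so they are integrable. Let $E$ be the sum of $e^{w_\alpha}$ over the runners of player $k-1$. Their payoffs are at most $\mu_{k+1}-\mu_k$. Any three nondefault actions of distinct players include a costly pair, so $\mu_0\mu_1\mu_2\leq CD$ and
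\[
\dot E\leq E(\mu_{k+1}-\mu_k)\leq CD-cE.
\]
Thus $E$, and hence $\mu_{k-1}$, is integrable. The guard of player $k+1$ then has a bounded score and cannot be integrable. This contradiction proves the claim.

The largest of the three players' sums $\sum_\alpha e^{w_\alpha}$ is at least $F/3\geq5\rho/3$. By the claim, two players tie for the largest sum at arbitrarily late times. At such a time, each of them has a nondefault action of probability at least $1/C$. These two actions must lie in consecutive layers. Every nondefault action outside these layers forms a costly pair with one of the two, so its probability is $O(D)$. All sufficiently late ties are therefore relays, and Lemma \ref{lem:relay} applies with $t_*=\infty$.

\emph{Step 2: all sensors and guards are integrable.} Let $\alpha$ be a sensor or guard of player $k$. On phases $J_\nu$ with $\nu\not\equiv k$, we have $x_\alpha\leq CD$. Now let $\nu\equiv k$, so that $w_\alpha$ varies by $O(1)$ on $J_\nu$ by (a). Unless $\alpha$ is sensor $\nu-1$, (d) shows that $w_\alpha$ gains at most $O(1)$ on any subinterval of $J_{\nu-1}$. By (c),
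\[
\int_{J_\nu}x_\alpha\leq C\int_{J_{\nu-1}}x_\alpha\leq C\int_{J_{\nu-1}}D.
\]
In particular, the guards are integrable. If $\alpha$ is sensor $\nu-1$, its payoff does not involve $\xi_{\nu+1}$, because $m<n-2$. By (a), (d) and the integrability of the guards, $w_\alpha$ varies by $O(1)$ on $J_{\nu+1}$ as well. The same estimate then holds with $J_{\nu+1}$ in place of $J_{\nu-1}$, and summing over phases proves the assertion.

\emph{Step 3: the recurrence.} By Step 2 and \eqref{eq:game}, the scores of the runners and sensors are $-(pb*X)_i+O(1)$ and $-(b*X)_i+O(1)$ respectively. At time $t_{\nu+1}$, the highest score in layer $\nu+1$ is bounded above and below. So \eqref{eq:memory} gives $R_\nu(\sigma)=O(1)$. The probabilities of the sensors are integrable and Lipschitz, so their scores tend to $-\infty$. Evaluating at the times $t_{\nu+1}$ gives $\sigma_\nu\to+\infty$ along $I$. By Lemma \ref{lem:machine}(i), the machine is not mortal.

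\smallskip\noindent\textsc{Part III.}
Fix any $H>0$. It suffices to construct an orbit with $H/2\leq F\leq2H$ for all time. Constants below do not depend on the large parameter $\Lambda$.

\emph{Step 1: the initial scores.} Take $\sigma^*$ from Lemma \ref{lem:machine}(ii) and solve the linear recurrence $b*Z^*=\sigma^*$. Since $b(0)<0<b(1)$, there is $\theta>1$ with $b(1/\theta)=0$. Adding a large multiple of $\theta^\nu$, we may assume that $Z^*_\nu$ is strictly increasing for $-2n\leq\nu<0$. Put $X_i(0)=Z_i=\Lambda Z_i^*$ for $-n\leq i<0$. For these $i$ and for $p\in\polys_i$,
\[
\Lambda^{-1}(pb*X(0))_i=(p*\sigma^*)_i+\sum_{i+n<s\leq n-2}(pb)_s\,(Z^*_{i-s+n}-Z^*_{i-s}).
\]
The first term has minimum $0$ over $p\in\polys_i$. The sum is empty for $i=-1,-2$, and it is positive otherwise by \eqref{eq:signs}.

Give each runner the initial score $-(pb*X(0))_i$, and then shift layers $-1$ and $0$ by bounded amounts so that $E_{-1}=E_0=e^{H/2}-1$. Give sensor $i$ the score $\min\{-(b*X(0))_i,-\Lambda\}$ and each guard the score $-\Lambda$. Time $0$ is then a relay to layer $0$, and $\Lambda/C\leq r_0\leq\norm{w(0)}_\infty\leq C\Lambda$. As $\Lambda\to\infty$, we have $F(0)\to H$ and $D(0)\to0$.

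Let $[0,t_*)$ be the maximal interval on which the orbit is $\eta$-quiet and $\int\sum_k(e_k+g_k)\leq1$. Lemma \ref{lem:relay} applies on this interval. There, the runners' scores equal $-(pb*X)_i+O(1)$, and the sensors' scores are at most $-(b*X)_i$.

\emph{Step 2: the sensors stay small.} We have $\sigma_\nu=\Lambda\sigma^*_\nu$ for $-d\leq\nu<0$. As in Part II, $|R_\nu(\sigma)|\leq C$ for every complete phase. Given any phase $J_\nu$, let $\sigma'$ agree with $\sigma$ before index $\nu$ and solve $R_{\nu'}(\sigma')=0$ for all $\nu'\geq\nu$. The scores in layer $\nu+1$ are bounded above, so \eqref{eq:memory} gives
\[
-C\leq\min_{p\in\polys_\nu}(pb*X(t))_\nu=(b*X(t))_\nu-\sigma'_\nu+O(1)\qquad\text{for }t\in J_\nu.
\]
If $\nu\in I$, Lemma \ref{lem:machine}(ii) applied to $\sigma'$ shows that sensor $\nu$ has score at most $C-c\Lambda\vartheta^\nu$ throughout $J_\nu$. In each phase whose index differs from $\nu$ modulo $n$, this score gains at most $C$, by (d).

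\emph{Step 3: the orbit stays quiet.} The score of a guard never increases. By (a) and (c), it falls by at least $2^\nu\Lambda/C$ in every third complete phase $J_\nu$. Each costly pair contains a sensor or a guard, or else is covered by (b). Hence, for some $c'>0$,
\[
D+\sum\nolimits_k(e_k+g_k)\leq C\exp(-c'\Lambda\vartheta^\nu)\qquad\text{on }J_\nu.
\]
By (c), $|J_\nu|\leq C^{\nu+1}\Lambda$. So both the supremum and the integral of the left side over $[0,t_*)$ tend to $0$ as $\Lambda\to\infty$, and by \eqref{eq:energy} so does $\sup|F-H|$. For large $\Lambda$, all the inequalities that define $t_*$ hold with a fixed margin. Thus $t_*=\infty$, as required.
\end{proof}

\appendix

\section{Estimates for choice maps}
\label{app:choice}

We use the gap $h^*-h_P^*$, which also serves as an energy function in \cite{ALM}.

\begin{proof}[Proof of Lemma \ref{lem:choice}]
Let $x=Q(y)$ and $\Omega=\max h-\min h$, and normalize $\max y=0$. Comparing $x$ with a vertex of highest score gives $\langle y,x\rangle\geq-\Omega$, which is (i).

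Taking $p=Q^P(y)$ in \eqref{eq:Fenchel} gives
\begin{equation}
\label{eq:gap}
\tfrac K2\norm{Q(y)-Q^P(y)}^2\leq h^*(y)-h_P^*(y).
\end{equation}
Let $\mu=\sum_{\alpha\notin P}x_\alpha<1$ and let $\beta$ have the highest score in $P$. By (i), $|y_\beta|\leq\Omega/(1-\mu)$. Let $x'$ be obtained from $x$ by moving the probability outside $P$ to $\beta$. The right side of \eqref{eq:gap} is then at most $\mu\Omega/(1-\mu)+|h(x')-h(x)|$, and (ii) follows from the uniform continuity of $h$.

For (iii), let $\chi$ be the indicator vector of the complement of $P$. Then $h^*(y-t\chi)\to h_P^*(y)$ as $t\to\infty$. Hence
\[
h^*(y)-h_P^*(y)=\int_0^\infty\langle\chi,Q(y-t\chi)\rangle\,dt\leq C\int_r^\infty\phi,
\]
and \eqref{eq:gap} applies.

For (iv), suppose that $x_\alpha>0$ and $y_\alpha\leq-r<0$. Moving probability from $\alpha$ to an action of highest score cannot be profitable, so $\theta'(x_\alpha)\leq\theta'(1)-r$. This gives the two exponential cases. It also gives $\int_0^\infty\phi\leq\int_0^1(\theta'(1)-\theta'(s))\,ds<\infty$.
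\end{proof}

\section{Counter machines and recurrences}
\label{app:machine}

We first simulate the machine by a second order vector recurrence that tolerates bounded errors, and then break each step into small scalar updates.

\begin{proof}[Proof of Lemma \ref{lem:machine}]
\emph{Step 1: removing the states.} Add one counter for each state. Let $\mathcal E$ be the set of sign patterns $\epsilon$ (vectors of zeros and ones) in which exactly one state counter is positive and the machine does not halt. We may assume $\mathcal E\neq\varnothing$, by adding a state that halts after one step. For $\epsilon\in\mathcal E$, let $\gamma_\epsilon$ record the changes of the original counters, together with the transfer of one unit from the old state counter to the new one. The machine fails to be mortal exactly when there is an \emph{infinite run}, meaning a sequence of nonnegative integer vectors with
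\[
\sgn N_l\in\mathcal E,\qquad N_{l+1}=N_l+\gamma_{\sgn N_l}.
\]

\emph{Step 2: a second order recurrence.} Let $Y=(U,V,B)$, where $U$ and $B$ are scalars and $V$ has one coordinate per counter. We intend $V/U$ to approximate $N+\mathbf1$, while $B$ is a budget that is spent when the sign pattern is unclear or halting. Define
\begin{gather*}
\delta_\epsilon(Y)=\sum_{j:\epsilon_j=0}\big(|V_j-U|-\tfrac14U\big)_++\sum_{j:\epsilon_j=1}\big(\tfrac74U-V_j\big)_+,\qquad \delta=\min_{\epsilon\in\mathcal E}\delta_\epsilon,\\
\Gamma=\sum_{\epsilon\in\mathcal E}(U-4\delta_\epsilon)_+\,\gamma_\epsilon,\qquad
\Psi(Y)=\tfrac{17}4Y+\tfrac{15}4\big(0,\Gamma(Y),-\delta(Y)\big).
\end{gather*}
These maps are piecewise linear, continuous and positively homogeneous. For $\epsilon\neq\epsilon'$ we have $\delta_\epsilon+\delta_{\epsilon'}\geq U/2$. Therefore
\begin{equation}
\label{eq:select}
\Gamma=(U-4\delta_\epsilon)\gamma_\epsilon\qquad\text{if }\epsilon\in\mathcal E\text{ and }\delta_\epsilon\leq U/4.
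\end{equation}

Consider a sequence satisfying
\begin{equation}
\label{eq:second}
Y_{l+1}+Y_{l-1}=\Psi(Y_l)+O(1).
\end{equation}
Its first coordinate obeys a linear recurrence with roots $4$ and $1/4$, so $U_l=A4^l+O(1)$ for some $A$. When $A>0$, put $\hat Y_l=Y_l/(A4^l)$ and $\tilde Y_l=(16\hat Y_l-\hat Y_{l-1})/15$. Substitution in \eqref{eq:second} gives
\begin{equation}
\label{eq:filter}
\tilde Y_{l+1}=\tilde Y_l+\beta_l,\qquad
\tilde Y_{l+1}-\hat Y_{l+1}=\tfrac1{16}\big(\tilde Y_l-\hat Y_l+\beta_l\big),
\end{equation}
where $\beta_l=(0,\Gamma(\hat Y_l),-\delta(\hat Y_l))+O(4^{-l}/A)$. Also, $\hat U_l=1+O(4^{-l}/A)$.

Suppose first that all coordinates of $Y_l$ tend to $+\infty$, so that $A>0$. Then $\sum_l\delta(\hat Y_l)<\infty$, for otherwise $\tilde B_l\to-\infty$ and hence $\hat B_l\to-\infty$. Let $\epsilon_l\in\mathcal E$ attain $\delta(\hat Y_l)$. By \eqref{eq:select}, the differences $\Gamma(\hat Y_l)-\gamma_{\epsilon_l}$ are absolutely summable. By \eqref{eq:filter}, there are real vectors $V_l'$ with
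\[
V'_{l+1}=V'_l+\gamma_{\epsilon_l},\qquad\limsup\norm{\hat V_l-V'_l}_\infty\leq\tfrac1{15}.
\]
For large $l$, a coordinate of $V_l'$ therefore lies in $(\frac12,\frac32)$ if the corresponding entry of $\epsilon_l$ is $0$, and exceeds $\frac32$ otherwise. So $N_l=\lfloor V'_l-\frac12\mathbf1\rfloor$ is an infinite run from some index on.

Conversely, let $(N_l)$ be an infinite run, and start \eqref{eq:second} from
\begin{equation}
\label{eq:start}
Y_0=4Y_{-1}=\Lambda\,(1,N_0+\mathbf1,1).
\end{equation}
Then $A=\Lambda+O(1)$ and $\tilde Y_0=\hat Y_0$. Assume that $\delta_{\sgn N_j}(\hat Y_j)=0$ for $0\leq j<l$. Equations \eqref{eq:select} and \eqref{eq:filter} give
\[
\norm{\hat V_l-N_l-\mathbf1}_\infty\leq\tfrac1{15}+O(1/\Lambda),\qquad \hat B_l=1+O(1/\Lambda),
\]
uniformly in $l$. For large $\Lambda$ this implies $\delta_{\sgn N_l}(\hat Y_l)=0$. By induction, all coordinates of $Y_l$ are at least $\Lambda4^l/2$ for all $l\geq0$.

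\emph{Step 3: a scalar recurrence.} Use $d=2\dim Y$ registers, arranged in two equal blocks, and let $\varsigma_l=(-1)^{\lfloor l/2\rfloor}$. In round $l$, block $l\bmod2$ is idle and holds $\varsigma_lY_l$. The other block initially holds $\varsigma_{l-1}Y_{l-1}$ and is increased by $\varsigma_{l+1}\Psi(Y_l)$. Since $\varsigma_{l+1}=-\varsigma_{l-1}$, this carries out \eqref{eq:second} without error.

Each coordinate of the increment is built from linear forms in the idle block by linear combinations, maxima and minima. It can thus be written effectively as $\psi^+-\psi^-$, where $\psi^\pm$ are maxima of finitely many rational linear forms. For idle registers put $\psi^\pm=0$. Divide each round into $2L$ sweeps through all $d$ registers. Add $\psi^+/L$ in even sweeps and subtract $\psi^-/L$ in odd sweeps.

Number the individual updates by $\nu$, with round $0$ starting at $\nu=0$, and write the content produced by update $\nu$ as $(-1)^{\lfloor\nu/d\rfloor}\sigma_\nu$. Each update then reads
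\[
\sigma_\nu+\sigma_{\nu-d}-L^{-1}\max\nolimits_j\ell_{\nu j}(\sigma_{\nu-1},\dots,\sigma_{\nu-d+1})=0,
\]
where the linear forms $\ell_{\nu j}$ have period $T=8Ld$ in $\nu$ and coefficients bounded independently of $L$. This equation has the form $R_\nu(\sigma)=0$, and for large $L$ its polynomials satisfy $\sum_{0<s<d}|p_s|\leq\frac12$. It can be solved both forward and backward.

Let $I$ consist of the updates of idle registers for which $(-1)^{\lfloor\nu/d\rfloor}=\varsigma_l$, where $l$ is the current round. If $R_\nu(\sigma)=O(1)$, then the contents at the starts of the rounds satisfy \eqref{eq:second}, because the updates are Lipschitz and rounds have fixed length. The terms $\sigma_\nu$ with $\nu\in I$ in round $l$ list all coordinates of $Y_l$, up to $O(1)$. Properties (i) and (ii) now follow from Step 2, with $\sigma^*$ the exact solution given by \eqref{eq:start} for $\Lambda=1$.

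Finally, interleave three copies of the recurrence, using the polynomials $p(\lambda^3)$, $p\in\polys_\nu$, at the indices $3\nu$, $3\nu+1$ and $3\nu+2$, and extending $I$ in the same way. This triples $d$ and $T$ and preserves (i) and (ii).
\end{proof}

\section{Phases of the relay game}
\label{app:relay}

Here we show that quiet orbits pass from each layer to the next.

\begin{proof}[Proof of Lemma \ref{lem:relay}]
The constants $C$ below do not depend on $\eta$, which is taken small. On a quiet interval, $w_\alpha\leq2H$, $e^{w_\alpha}/C\leq x_\alpha\leq e^{w_\alpha}$, and $\sum_\alpha e^{w_\alpha}\geq F\geq5\rho$.

Let $t_\nu$ be a relay to layer $\nu$ and let $k$ be the owner of that layer. Every nondefault action outside layers $\nu-1$ and $\nu$ forms costly pairs with all runners in one of these two layers. Its probability at $t_\nu$ is therefore $O(\eta)$; in particular, $r_\nu\geq\log(1/\eta)-C$. Let $J_\nu\subseteq[t_\nu,t_*)$ be the maximal interval starting at $t_\nu$ on which $E_{\nu+1}<E_\nu$ and $E_\nu>\rho/2$.

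\emph{Step 1: one phase.} On $J_\nu$ we have $\xi_\nu\geq1/C$. So the nondefault actions of the other two players outside layers $\nu\pm1$ have total probability $O(D)$. By \eqref{eq:signs} and \eqref{eq:game},
\begin{equation}
\label{eq:three}
\begin{aligned}
\tfrac d{dt}\log E_{\nu-1}&\leq-\xi_\nu+O(D),\\
\tfrac d{dt}\log E_\nu&=\xi_{\nu-1}-\xi_{\nu+1}+O(D),\\
\tfrac d{dt}\log E_{\nu+1}&\leq\xi_\nu.
\end{aligned}
\end{equation}
By the first line, $E_{\nu-1}$ decays exponentially, so $\int_{J_\nu}\xi_{\nu-1}\leq C$. Since $\log E_\nu$ is bounded, the second line gives $\int_{J_\nu}\xi_{\nu+1}\leq C$. This proves (a). It follows that all scores of player $k$ vary by at most $C$ on $J_\nu$, so his nondefault actions outside layer $\nu$ keep probability $O(\eta)$. Consequently,
\[
\xi_{\nu+1}\leq\frac{E_{\nu+1}}{1+E_{\nu+1}}\leq\frac{E_\nu}{1+E_\nu}\leq(1+C\eta)\,\xi_\nu.
\]
By \eqref{eq:three}, $\frac d{dt}\log(E_{\nu-1}/E_\nu)\leq C\eta\,\xi_{\nu+1}+CD$. Hence $E_{\nu-1}\leq(2+C\eta)E_\nu$ on $J_\nu$, and
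\[
5\rho\leq\sum\nolimits_\alpha e^{w_\alpha}\leq(4+C\eta)E_\nu+C\eta.
\]
So $E_\nu\geq\rho$ throughout $J_\nu$. The phase can thus end before $t_*$ only with $E_{\nu+1}=E_\nu\geq\rho$, which is a relay to layer $\nu+1$.

\emph{Step 2: the other runners.} Let $\tau(t)=\int_{t_\nu}^t\xi_\nu$ and let $\tau_\nu=\int_{J_\nu}\xi_\nu$, which is comparable to $|J_\nu|$. In the payoff of a runner not owned by $k$, each term other than the one in $\xi_\nu$ is either $O(\eta)$ or has integral at most $C$. Hence, by time $t$:
\begin{itemize}
\item each runner in layer $\nu+1$ has gained between $\tau(t)/2-C$ and $\tau(t)$;
\item every other runner not owned by $k$ has lost at least $\tau(t)/2-C$.
\end{itemize}
Scores are bounded above, so $J_\nu$ is bounded and $\tau_\nu\leq C\norm{w(t_\nu)}_\infty$. No runner outside layer $\nu+1$ gains more than $C$, and by \eqref{eq:three} neither does $\log(E_{\nu-1}E_{\nu+1})$. This proves (b).

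\emph{Step 3: successive phases.} In a complete phase, layer $\nu+1$ must recover from its initial scores, so $\tau_\nu\geq r_\nu-C\geq r_\nu/2$. Complete phases are therefore long, and iterating the construction exhausts $[t_{\nu_0},t_*)$.

The payoffs in layer $\nu+2$ are at most $\xi_{\nu+1}-3\xi_\nu$, so its scores at $t_{\nu+1}$ are at most $C-3\tau_\nu$. If $J_{\nu+1}$ is also complete, it follows that $\tau_{\nu+1}\geq3\tau_\nu-C\geq2\tau_\nu$. Step 2 also gives
\[
r_{\nu+1}\geq\min\{r_\nu,\tau_\nu/2\}-C\geq r_\nu/C,\qquad r_{\nu+2}\geq\tau_\nu/2-C\geq\tau_\nu/C.
\]
For the second bound, note that no player owns both layer $\nu$ and layer $\nu+1$. So every runner outside layers $\nu+1$ and $\nu+2$ suffers the loss of Step 2 in $J_\nu$ or in $J_{\nu+1}$. These inequalities yield the lower bounds in (c).

Scores move at bounded speed, and the $\tau_\nu$ of complete phases grow geometrically. Hence $\norm{w(t_\nu)}_\infty\leq\norm{w(t_{\nu_0})}_\infty+C\tau_{\nu-1}$ for $\nu>\nu_0$. By Step 2, $\tau_{\nu_0}\leq C'r_{\nu_0}$ and $\tau_\nu\leq C'\tau_{\nu-1}$. Together with the last display, this gives $|J_\nu|\leq C'r_\nu$ and completes (c). Finally, (d) follows from (a) for the layers $\nu\pm1$, and from (b) and (c) for all other layers.
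\end{proof}

\begin{thebibliography}{99}

\bibitem{ALM} Abbadi, O., R. Laraki, P. Mertikopoulos. 2026. What preferences can---and cannot---predict in multi-agent online learning. arXiv:2608.13810.

\bibitem{AFP} Andrade, G. P., R. Frongillo, G. Piliouras. 2023. No-regret learning in games is Turing complete. \emph{ACM Conference on Economics and Computation}. arXiv:2202.11871.

\bibitem{BP} Biggar, O., C. Papadimitriou. 2025. Sink equilibria and the attractors of learning in games. arXiv:2502.07975.

\bibitem{BBKPT} Blondel, V. D., O. Bournez, P. Koiran, C. H. Papadimitriou, J. N. Tsitsiklis. 2001. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.} \textbf{255} 687--696.

\bibitem{BM} Boone, V., P. Mertikopoulos. 2023. The equivalence of dynamic and strategic stability under regularized learning in games. arXiv:2311.02407.

\bibitem{CGM} Coucheney, P., B. Gaujal, P. Mertikopoulos. 2015. Penalty-regulated dynamics and robust learning procedures in games. \emph{Math. Oper. Res.} \textbf{40} 611--633.

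\bibitem{CS} Cressman, R., K. H. Schlag. 1998. The dynamic (in)stability of backwards induction. \emph{J. Econom. Theory} \textbf{83} 260--285.

\bibitem{EA} Eshel, I., E. Akin. 1983. Coevolutionary instability of mixed Nash solutions. \emph{J. Math. Biol.} \textbf{18} 123--133.

\bibitem{Fle} Fleiner, T. 2003. A fixed-point approach to stable matchings and some applications. \emph{Math. Oper. Res.} \textbf{28} 103--126.

\bibitem{FVLMP} Flokas, L., E. V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. 2020. No-regret learning and mixed Nash equilibria: They do not mix. arXiv:2010.09514.

\bibitem{FL} Fudenberg, D., D. K. Levine. 1998. \emph{The Theory of Learning in Games}. MIT Press.

\bibitem{GK} Gamarnik, D., D. Katz. 2010. Stability of Skorokhod problem is undecidable. arXiv:1007.1694.

\bibitem{GVM} Giannou, A., E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos. 2021. Survival of the strictest: Stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667.

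\bibitem{Hir} Hirota, D. 2026. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

\bibitem{HS} Hofbauer, J., K. Sigmund. 1998. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press.

\bibitem{Hoo} Hooper, P. K. 1966. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic} \textbf{31} 219--234.

\bibitem{Kor} Korda, M. 2026. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

\bibitem{MS} Mertikopoulos, P., W. H. Sandholm. 2016. Learning in games via reinforcement and regularization. \emph{Math. Oper. Res.} \textbf{41} 1297--1324. arXiv:1407.6267.

\bibitem{Nor} Norde, H. 1999. Bimatrix games have quasi-strict equilibria. \emph{Math. Programming} \textbf{85} 35--49.

\bibitem{RW} Ritzberger, K., J. W. Weibull. 1995. Evolutionary selection in normal-form games. \emph{Econometrica} \textbf{63} 1371--1399.

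\bibitem{Sha} Shapley, L. S. 1964. Some topics in two-person games. \emph{Advances in Game Theory}. Princeton University Press, 1--28.

\bibitem{SLL} Shevchenko, I. O., J. Liu, X. Liu. 2026. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

\bibitem{vD} van Damme, E. 1987. \emph{Stability and Perfection of Nash Equilibria}. Springer.

\end{thebibliography}

\end{document}
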